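# Spectral Conjugate Gradient Like Method with an Optimal Rate for Monotone Equations with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a derivative-free conjugate gradient method for solvable convex constrained monotone equations $F(x)=0$, $x\in\Omega$. If $F$ is continuous, the method either stops at a solution or its selected iterates approach the solutions nearest to the starting point $x_0$ in the $\ell_1$-norm. If $F$ is Lipschitz continuous, the residual after $k$ iterations is $O(K_k(x^*-x_0))$ for every solution $x^*$, where $K_k(\xi)=\min\{\|u\|_1/k+\|v\|_2/\sqrt k: u+v=\xi\}$. The constant is independent of the dimension. When $x^*-x_0$ is $s$-sparse, this improves the usual $O(1/\sqrt k)$ rate to $O(\sqrt s/k)$ without knowledge of $s$. The rate is optimal for each individual signal. On the nonnegative orthant in sufficiently high dimension, no deterministic method improves it by more than a constant factor, even if it is told the entries of $x^*$ up to their order. Each iteration requires an approximate solution of a convex subproblem that does not evaluate $F$.

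**MSC:** 65K05; 90C25; 90C56; 90C60

**Keywords:** sparse signals; monotone equations; conjugate gradient method; inscribed ellipsoids; evaluation complexity

## 1. Introduction

A standard model for reconstructing a sparse signal is

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\mu\|x\|_1 .\tag{1.1}$$

It can be solved by shrinkage methods [1], or by splitting $x$ into positive and negative parts [2]. Xiao et al. [3, 4] used this splitting to write (1.1) as a constrained equation

$$F(x)=0,\qquad x\in\Omega,\tag{1.2}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $\Omega$ is closed and convex. This paper concerns the general problem (1.2), with $F$ accessible only through its values.

Many algorithms for (1.2) use the hyperplane projection step of Solodov and Svaiter [5]. One of them is the method SCPM of Ibrahim et al. [6]. Their main result, [6, Theorem 3.5], states that $\liminf_k\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous. Convergence of methods of this type is also known without Lipschitz continuity [5, 7]. For Lipschitz $F$, the usual Fejér inequality gives a best residual of order $\|x^*-x_0\|_2/\sqrt k$; see [8, Theorem 3.4] for the case $\Omega=\mathbb R^n$.

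When $\Omega=\mathbb R^n$, anchoring improves this rate to $O(1/k)$ [9]. With constraints, anchored methods control the residual of the associated variational inequality, which does not bound $\|F\|$. For example, if $F(x)=(-x_2,x_1)$ and $\Omega=\mathbb R\times\{0\}$, every feasible point solves the variational inequality, but only the origin solves (1.2).

None of these bounds uses the sparsity that motivates (1.1). To measure its effect, define

$$K_k(\xi)=\min\Big\{\frac{\|u\|_1}{k}+\frac{\|v\|_2}{\sqrt k}\ :\ u+v=\xi\Big\},\qquad k\ge1.\tag{1.3}$$

This is a rescaled $K$-functional of the pair $(\ell_1,\ell_2)$ [10]. We keep the search direction of SCPM, use a scale-invariant line search, and replace the hyperplane projection by an inscribed ellipsoid step. For solvable monotone problems we prove the following.

1. For continuous $F$, the method stops at a solution or its selected iterates approach the solutions of least $\ell_1$-distance from $x_0$ (Theorem 3.7(i)).
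2. For $L$-Lipschitz $F$, the residual is $O((L+\kappa^{-1})K_k(x^*-x_0))$ for every solution $x^*$, where $\kappa$ is the first trial step (Theorem 3.7(ii)). Up to a constant, this is never worse than the $1/\sqrt k$ bound, and it is $O(\|x^*-x_0\|_1/k)$.
3. For every nonnegative signal $a$, deterministic methods on a high-dimensional orthant have worst-case residual at least $LK_k(a)/30$ after fewer than $k$ evaluations. This holds even when a solution is promised to be a rearrangement of $a$ (Theorem 4.2).

Together, these results determine the deterministic high-dimensional complexity for nonconvex classes such as $s$-sparse signals. They also show that the last step of SCPM has to be changed to obtain the faster rate (Corollary 4.4).

The closest earlier work concerns optimization over $\ell_1$ and $\ell_p$ balls under Euclidean regularity. Bullins et al. [11] and Martínez-Rubio and Guzmán [12] obtained the rate $1/k$, up to logarithms, for Lipschitz convex minimization on the $\ell_1$ ball. Loginov et al. [13] used Steiner points for that problem, for smooth problems, and for the weak gap of monotone variational inequalities. If an $\ell_1$ ball of radius $R$ containing a solution is known, their Lemma 3.1 and the cuts of Section 2 would give a residual $O(R\sqrt{\log k\log n}/k)$ for (1.2). Ouyang [14] obtained a logarithm-free rate for convex quadratics using a Huber regularizer. The bounds in these papers are worst cases over a ball. Ours are matched signal by signal, contain no logarithms, and need no radius as input.

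Our ellipsoid step adapts the method of Tarasov, Khachiyan and Erlikh [15]. The lower bound uses the largest-coordinate resisting oracle of [16, 17], applied to an operator built from running maxima that is not a gradient.

Section 2 describes the algorithm, Section 3 proves its convergence and rate, and Section 4 proves optimality. Section 5 concludes.

## 2. Preliminaries and Algorithm

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $F_k=F(x_k)$. The projection $P_\Omega$ is nonexpansive and satisfies

$$(y-P_\Omega(y))^T(x-P_\Omega(y))\le0\qquad(x\in\Omega,\ y\in\mathbb R^n).\tag{2.1}$$

We use the direction of [6], which builds on [18], with the constant $c$ of [6] equal to one. For $\tau\in(0,1)$, put $d_0=-F_0$ and

$$d_k=-\Big(1+\tau\frac{F_k^Td_{k-1}}{\|F_k\|\|d_{k-1}\|}\Big)F_k+\tau\frac{\|F_k\|}{\|d_{k-1}\|}d_{k-1},\qquad k\ge1.\tag{2.2}$$

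Iteration $j$ will produce a unit vector $g_j$ and a number $h_j$ such that every solution satisfies the cut $g_j^T(x^*-x_0)\le h_j$. As in [2], we pass to $\mathbb R^{2n}$. Let $J=[\,I,\,-I\,]$ and $p_j=J^Tg_j$, so that $\|p_j\|=\sqrt2$ and $p_j^T\mathbf 1=0$.

For $\lambda>0$, let $C_k(\lambda)$ be the set of pairs $(z,B)$, with $z\in\mathbb R^{2n}$ and $B$ symmetric positive definite of order $2n$, such that

$$\|Be_i\|\le z_i\quad(1\le i\le 2n),\qquad p_j^Tz+\|Bp_j\|\le \frac{h_j}{\lambda}+3\quad(0\le j<k).\tag{2.3}$$

Thus the ellipsoid $\{z+By:\|y\|\le1\}$ lies in the orthant and satisfies the scaled and relaxed cuts. Define

$$\Psi(z,B)=\sum_{i=1}^{2n}(z_i-1)-\ln\det B,\qquad V_k(\lambda)=\inf_{C_k(\lambda)}\Psi .$$

Both $C_k(\lambda)$ and $\Psi$ are convex. Hadamard's inequality gives $\det B\le\prod_i\|Be_i\|$, so on $C_k(\lambda)$

$$\Psi(z,B)\ge\sum_{i=1}^{2n}(z_i-1-\ln z_i)\ge0 .\tag{2.4}$$

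In particular, $V_0(\lambda)=\Psi(\mathbf 1,I)=0$. We call the following algorithm SCEM.

**Algorithm 2.1.**

**Input.** Choose $x_0\in\Omega$, $\kappa>0$ and $\tau,\rho,\sigma\in(0,1)$. Set $y_0=x_0$, $(z_0,B_0)=(\mathbf 1,I)$ and $k=0$.

**Step 0.** Set $x_k=P_\Omega(y_k)$. If $F_k=0$, stop. Otherwise compute $d_k$ by (2.2).

**Step 1.** Let $t_k$ be the largest $t\in\{\kappa\rho^i:i=0,1,\dots\}$ with

$$-F(x_k+td_k)^Td_k\ge\sigma\|F_k\|^2 .\tag{2.5}$$

Set $w_k=x_k+t_kd_k$ and $\delta_k=F(w_k)^T(x_k-w_k)/\|F(w_k)\|$.

**Step 2.** Set $\gamma_k=\max\{\|y_k-x_k\|,\delta_k/2\}$ and

$$g_k=\begin{cases}(y_k-x_k)/\|y_k-x_k\|,&\text{if }\|y_k-x_k\|\ge\delta_k/2,\\ F(w_k)/\|F(w_k)\|,&\text{otherwise,}\end{cases}\qquad h_k=g_k^T(y_k-x_0)-\gamma_k .$$

**Step 3.** If $k=0$, put $\lambda_0=\gamma_0/3$. Set $\lambda_{k+1}=\lambda_k$ if $\gamma_k\ge3\lambda_k$, and $\lambda_{k+1}=\lambda_k/2$ otherwise.

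**Step 4.** Find $(z_{k+1},B_{k+1})\in C_{k+1}(\lambda_{k+1})$ with

$$\Psi(z_{k+1},B_{k+1})\le V_{k+1}(\lambda_{k+1})+\tfrac1{100}.$$

Set $y_{k+1}=x_0+\lambda_{k+1}Jz_{k+1}$, increase $k$ by one, and return to Step 0.

The *selected iterate* after $k\ge1$ iterations is $\hat x_k=x_{j(k)}$, where $j(k)$ is the first index minimizing $\gamma_j$ over $0\le j<k$. If the algorithm stops at $x_j$, we put $\hat x_k=x_j$ for all $k>j$. The line search (2.5) is of the type used in [19].

**Lemma 2.2.** *Whenever $F_k\ne0$, the direction $d_k$ is well defined and*

$$F_k^Td_k=-\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le\sqrt2\,\|F_k\|.\tag{2.6}$$

*Proof.* This is clear for $k=0$. If it holds for $k-1$, then $d_{k-1}\neq0$. By (2.2), $d_k=-F_k+\tau\|F_k\|v$, where $v$ is the component of $d_{k-1}/\|d_{k-1}\|$ orthogonal to $F_k$. Since $\|v\|\le1$, (2.6) follows. □

**Lemma 2.3.** *If $F$ is continuous, the line search terminates, $F(w_k)\ne0$, and*

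$$\delta_k\ge\frac{\sigma t_k\|F_k\|^2}{\|F(w_k)\|}>0 .\tag{2.7}$$

*Proof.* As $t\to0$, the left side of (2.5) tends to $\|F_k\|^2>\sigma\|F_k\|^2$. So the search terminates. The other claims follow from (2.5) and $x_k-w_k=-t_kd_k$. □

**Remark 2.4.** Step 4 is a determinant maximization problem, to which interior point methods apply [20]. It is needed only to a fixed absolute accuracy and does not involve $F$ or $\Omega$. It does keep all previous cuts and costs much more than a hyperplane projection. Our rates count evaluations of $F$ and projections onto $\Omega$.

## 3. Global Convergence

Let $\Omega^*$ denote the solution set of (1.2).

**Assumption 3.1.**

- (A1) $F$ is continuous on $\mathbb R^n$ and $\Omega^*\ne\emptyset$.
- (A2) $F(x)^T(x-x^*)\ge0$ for all $x\in\mathbb R^n$ and $x^*\in\Omega^*$.
- (A3) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$, where $L>0$.

Every monotone or pseudomonotone mapping satisfies (A2). We assume (A1) and (A2) throughout this section and use (A3) only where stated. The lemmas refer to the iterations that are carried out.

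**Lemma 3.2.** *(i) If $x_k$ is bounded and $\delta_k\to0$ along a sequence of indices, then $F_k\to0$ along that sequence.*

*(ii) Under (A3), condition (2.5) holds for all $0<t\le(1-\sigma)/(2L)$, and*

$$\|F_k\|\le\Lambda\delta_k,\qquad \Lambda:=\frac1\sigma\Big(\frac1\kappa+\frac{4L}{\rho(1-\sigma)}\Big).\tag{3.1}$$

*Proof.* By (2.6),

$$-F(x_k+td_k)^Td_k\ge\|F_k\|^2-\sqrt2\,\|F_k\|\,\|F(x_k+td_k)-F_k\|.\tag{3.2}$$

(i) Suppose $\|F_k\|\ge\varepsilon>0$ along a subsequence. For these indices, all points $x_k+td_k$ with $0\le t\le\kappa$ lie in one compact set. By uniform continuity, there is $\bar t\in(0,\kappa]$ such that $\|F(x_k+td_k)-F_k\|\le(1-\sigma)\varepsilon/\sqrt2$ for $t\le\bar t$. By (3.2), these values of $t$ satisfy (2.5), so $t_k\ge\rho\bar t$. Since $F(w_k)$ is bounded, (2.7) keeps $\delta_k$ away from zero, a contradiction.

(ii) The right side of (3.2) is at least $(1-2Lt)\|F_k\|^2$. This proves the first claim and gives

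$$1/t_k\le\max\{1/\kappa,\ 2L/(\rho(1-\sigma))\}.$$

Also $\|F(w_k)\|\le(1+\sqrt2Lt_k)\|F_k\|$. Hence (2.7) gives $\|F_k\|\le\sigma^{-1}(1/t_k+\sqrt2L)\delta_k\le\Lambda\delta_k$. □

**Lemma 3.3.** *Every $x^*\in\Omega^*$ satisfies $g_k^T(x^*-x_0)\le h_k$.*

*Proof.* We must show that $g_k^T(y_k-x^*)\ge\gamma_k$. In the first case of Step 2, (2.1) gives

$$g_k^T(y_k-x^*)=\|y_k-x_k\|+g_k^T(x_k-x^*)\ge\|y_k-x_k\|=\gamma_k .$$

In the second case, (A2) gives

$$g_k^T(y_k-x^*)=g_k^T(y_k-x_k)+\delta_k+g_k^T(w_k-x^*)\ge-\tfrac12\delta_k+\delta_k=\gamma_k.\qquad\square$$

The next lemma shows that Step 4 is feasible and bounds its value independently of $n$.

**Lemma 3.4.** *Let $x^*\in\Omega^*$, $x^*-x_0=u+v$ and $\lambda>0$. Then $C_k(\lambda)\neq\emptyset$ and*

$$V_k(\lambda)\le\frac{\|u\|_1}{\lambda}+\frac{\|v\|^2}{2\lambda^2}.\tag{3.3}$$

*Proof.* Let $\xi=x^*-x_0$, with positive and negative parts $\xi_+$ and $\xi_-$. Put

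$$\zeta=(\xi_+,\xi_-)/\lambda,\qquad z=\mathbf 1+\zeta,\qquad B=\operatorname{diag}\big(1+\min\{\zeta_i,1\}\big).$$

Then $\|Be_i\|\le z_i$ and $\|Bp_j\|\le2\sqrt2<3$. By Lemma 3.3, $p_j^Tz=g_j^T\xi/\lambda\le h_j/\lambda$. Thus $(z,B)\in C_k(\lambda)$.

Let $\varphi$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. For $t\geq0$ we have $t-\ln(1+\min\{t,1\})\le\varphi(t)$. Therefore

$$\Psi(z,B)\le\sum_{i=1}^{2n}\varphi(\zeta_i)=\sum_{i=1}^n\varphi(\xi_i/\lambda).$$

Since $\varphi$ is $1$-Lipschitz and $\varphi(t)\le t^2/2$, we have $\varphi(\xi_i/\lambda)\le|u_i|/\lambda+v_i^2/(2\lambda^2)$. Summing gives (3.3). □

The following lemma is the volume reduction argument of [15], in a form that allows the linear term of $\Psi$.

**Lemma 3.5.** *Let $(z,B),(z',B')\in C_k(\lambda)$, and suppose that $q^Tz'+\|B'q\|\le q^Tz$ for some $q\ne0$. Then*

$$2V_k(\lambda)\le\Psi(z,B)+\Psi(z',B')-\ln\tfrac98 .$$

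*Proof.* Choose an invertible $W$ and a positive diagonal $D$ with $B^2=WW^T$ and $B'^2=WD^2W^T$. Put $G=WDW^T$. Then, for every vector $p$,

$$\det G=\det B\det B',\qquad p^TGp\le\|Bp\|\|B'p\|,\qquad B^2+B'^2\succeq2G.\tag{3.4}$$

The second relation is the Cauchy–Schwarz inequality for $W^Tp$ and $DW^Tp$. The third follows from $W(I-D)^2W^T\succeq0$. Define

$$\bar z=\frac{z+z'}2,\qquad r=\frac{z-z'}2,\qquad S=\frac78G+\frac1{16}(B^2+B'^2)+\frac34rr^T,\qquad\bar B=S^{1/2}.$$

We first show that $(\bar z,\bar B)\in C_k(\lambda)$. Each constraint in (2.3) has the form $p^Tz+\|Bp\|\le\omega$. Its slacks satisfy $s=\omega-p^Tz\ge\|Bp\|$ and $s'=\omega-p^Tz'\ge\|B'p\|$, and $p^Tr=(s'-s)/2$. By (3.4),

$$\|\bar Bp\|^2\le\frac78ss'+\frac{s^2+s'^2}{16}+\frac3{16}(s-s')^2=\Big(\frac{s+s'}2\Big)^2 .$$

Since $(s+s')/2=\omega-p^T\bar z\ge0$, the constraint holds for $(\bar z,\bar B)$.

Next, the hypothesis gives $q^Tr\ge\|B'q\|/2$. Hence

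$$q^TSq\ge\frac78q^TGq+\frac{\|Bq\|^2+4\|B'q\|^2}{16}\ge\frac78q^TGq+\frac{\|Bq\|\|B'q\|}4\ge\frac98q^TGq .$$

Also $S\succeq G$ by (3.4). So all eigenvalues of $G^{-1/2}SG^{-1/2}$ are at least $1$, and the largest is at least $9/8$. It follows that $(\det\bar B)^2\ge\frac98\det B\det B'$. Thus $2\Psi(\bar z,\bar B)\le\Psi(z,B)+\Psi(z',B')-\ln\frac98$. □

**Lemma 3.6.** *For every $k\ge1$ and $x^*\in\Omega^*$,*

$$V_k(\lambda_k)\ge\frac k{10},\qquad \lambda_k\le10K_k(x^*-x_0),\qquad\gamma_{j(k)}\le6\lambda_k .\tag{3.5}$$

*Proof.* We prove the first inequality by induction, starting from $V_0(\lambda_0)=0$. Note that $y_k=x_0+\lambda_kJz_k$ also holds for $k=0$.

Suppose first that $\gamma_k\ge3\lambda_k$, so that $\lambda_{k+1}=\lambda_k$. Every $(z',B')\in C_{k+1}(\lambda_k)$ belongs to $C_k(\lambda_k)$ and satisfies

$$p_k^Tz'+\|B'p_k\|\le\frac{h_k}{\lambda_k}+3=p_k^Tz_k-\frac{\gamma_k}{\lambda_k}+3\le p_k^Tz_k .$$

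Apply Lemma 3.5 to $(z_k,B_k)$ and $(z',B')$, use $\Psi(z_k,B_k)\le V_k(\lambda_k)+1/100$, and take the infimum over $(z',B')$. This gives

$$V_{k+1}(\lambda_{k+1})\ge V_k(\lambda_k)+\ln\tfrac98-\tfrac1{100}\ge V_k(\lambda_k)+\tfrac1{10}.$$

Suppose instead that $\gamma_k<3\lambda_k$. Then $k\ge1$ and $\lambda_{k+1}=\lambda_k/2$. Let $(z',B')\in C_{k+1}(\lambda_k/2)$. Since $p_j^T\mathbf 1+\|p_j\|\le3$, the midpoint of $(z',B')$ and $(\mathbf 1,I)$ lies in $C_k(\lambda_k)$. By convexity, its value is at most $\Psi(z',B')/2$. Hence

$$V_{k+1}(\lambda_{k+1})\ge2V_k(\lambda_k)\ge\frac{2k}{10}\ge\frac{k+1}{10}.$$

This proves the first inequality. Together with (3.3), it gives $k\lambda_k^2/10\le\lambda_k\|u\|_1+\|v\|^2/2$ whenever $u+v=x^*-x_0$. Solving this quadratic inequality yields

$$\lambda_k\le\frac{10\|u\|_1}{k}+\frac{\sqrt5\,\|v\|}{\sqrt k},$$

and the second inequality follows.

Finally, $\gamma_0=3\lambda_1$, and each halving step has $\gamma_k<6\lambda_{k+1}$. The third inequality follows by induction. □

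**Theorem 3.7.** *Suppose (A1) and (A2) hold, and let $\{\hat x_k\}\subset\Omega$ be generated by SCEM.*

*(i) If the algorithm does not stop at a solution, then $\{\hat x_k\}$ is bounded, $\lim_{k\to\infty}\|F(\hat x_k)\|=0$, and every cluster point minimizes $\|x-x_0\|_1$ over $\Omega^*$. If this minimizer is unique, $\hat x_k$ converges to it.*

*(ii) If (A3) also holds, then for every $k\ge1$ and every $x^*\in\Omega^*$,*

$$\|F(\hat x_k)\|\le120\,\Lambda\,K_k(x^*-x_0).\tag{3.6}$$

*Each iteration uses one projection onto $\Omega$ and at most $2+\big\lceil\log_{1/\rho}\max\{1,\,2\kappa L/(1-\sigma)\}\big\rceil$ evaluations of $F$.*

*Proof.* (i) Since $\Omega^*$ is closed and nonempty, $R=\min_{x\in\Omega^*}\|x-x_0\|_1$ is attained. By Lemma 3.6, $\lambda_k\le10R/k\to0$ and $\gamma_{j(k)}\to0$. Each $\gamma_j$ is positive, so $j(k)\to\infty$.

Fix $\theta\in(0,1)$. For $t>0$ we have $t-1-\ln t\ge(1-\theta)t+\ln\theta$. By (2.4), Step 4 and (3.3) with $v=0$,

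$$(1-\theta)\,\mathbf 1^Tz_k\le\frac R{\lambda_k}+\frac1{100}+2n\ln\frac1\theta .$$

Since $z_k\ge0$, we have $\|y_k-x_0\|_1\le\lambda_k\mathbf 1^Tz_k$. Letting $k\to\infty$ and then $\theta\to0$ gives

$$\limsup_{k\to\infty}\|y_k-x_0\|_1\le R .\tag{3.7}$$

Thus $\{y_k\}$ and $\{x_k\}$ are bounded. As $\delta_{j(k)}\le2\gamma_{j(k)}\to0$, Lemma 3.2(i) gives $F(\hat x_k)\to0$. So every cluster point of $\{\hat x_k\}$ lies in $\Omega^*$.

Moreover, $\|\hat x_k-y_{j(k)}\|\le\gamma_{j(k)}\to0$. By (3.7), every cluster point is within $\ell_1$-distance $R$ of $x_0$. If only one solution has this property, the bounded sequence $\{\hat x_k\}$ converges to it.

(ii) If the algorithm has stopped, there is nothing to prove. Otherwise, (3.1) and (3.5) give

$$\|F(\hat x_k)\|\le\Lambda\delta_{j(k)}\le2\Lambda\gamma_{j(k)}\le12\Lambda\lambda_k\le120\Lambda K_k(x^*-x_0).$$

The evaluation count follows from Lemma 3.2(ii). □

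**Corollary 3.8.** *Suppose (A1)–(A3) hold. For all $k\geq1$ and $x^*\in\Omega^*$,*

$$\|F(\hat x_k)\|\le240\,\Lambda\min_{1\le p\le2}\frac{\|x^*-x_0\|_p}{k^{1/p}} .$$

*If $x^*-x_0$ has at most $s$ nonzero entries, then*

$$\|F(\hat x_k)\|\le120\,\Lambda\,\|x^*-x_0\|\min\Big\{\frac1{\sqrt k},\frac{\sqrt s}{k}\Big\}.$$

*Proof.* Let $\xi=x^*-x_0$, which we may take nonzero, and put $\theta=\|\xi\|_pk^{-1/p}$. Let $u$ contain the entries of $\xi$ of modulus greater than $\theta$, and let $v=\xi-u$. Then

$$\|u\|_1\le\theta^{1-p}\|\xi\|_p^p=k\theta,\qquad \|v\|^2\le\theta^{2-p}\|\xi\|_p^p=k\theta^2.$$

So $K_k(\xi)\le2\theta$, which proves the first bound. For the second, take $u=0$ or $v=0$ in (1.3) and use $\|\xi\|_1\le\sqrt s\,\|\xi\|$. □

**Remark 3.9.** The algorithm does not need $L$. If $L$ is known, the choice $\rho=\sigma=1/2$, $\kappa=1/(4L)$ gives $\Lambda=40L$ and at most two evaluations per iteration.

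## 4. Optimality for Sparse Signals

In this section $x_0=0$. A *deterministic method* chooses each evaluation point in $\mathbb R^n$, and finally an output in $\Omega$, as an arbitrary function of the previous values of $F$. It may know $\Omega$, $L$ and the class of signals.

The hard instances are built from the following mapping. Let $\pi_1,\dots,\pi_k$ be distinct elements of $\{1,\dots,2k\}$. For $\alpha=(\alpha_0,\dots,\alpha_{2k})$, define the running maxima

$$M_0(\alpha)=0,\qquad M_t(\alpha)=\max\{0,\alpha_{\pi_1},\dots,\alpha_{\pi_t}\}\quad(1\le t\le k).$$

Define $T:\mathbb R^{2k+1}\to\mathbb R^{2k+1}$ by

$$T_0(\alpha)=\alpha_0+M_k(\alpha),\qquad T_{\pi_t}(\alpha)=M_t(\alpha)-M_{t-1}(\alpha)\quad(1\le t\le k),\tag{4.1}$$

with all other components equal to zero.

**Lemma 4.1.** *For all $\alpha,\alpha'$,*

$$(T(\alpha)-T(\alpha'))^T(\alpha-\alpha')\ge\tfrac12\|T(\alpha)-T(\alpha')\|^2 .$$

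*In particular, $T$ is monotone and $2$-Lipschitz.*

*Proof.* Put $\eta=T(\alpha)-T(\alpha')$ and $\Delta_t=M_t(\alpha)-M_t(\alpha')$. Then $\eta_{\pi_t}=\Delta_t-\Delta_{t-1}$ and $\Delta_0=0$.

The numbers $T_{\pi_t}(\alpha)$ and $M_t(\alpha)-\alpha_{\pi_t}$ are nonnegative and have product zero. The same holds at $\alpha'$. Hence $\eta_{\pi_t}\big(\Delta_t-(\alpha_{\pi_t}-\alpha'_{\pi_t})\big)\le0$. Summing over $t$ gives

$$\sum_{t=1}^k\eta_{\pi_t}(\alpha_{\pi_t}-\alpha'_{\pi_t})\ge\sum_{t=1}^k(\Delta_t-\Delta_{t-1})\Delta_t=\frac12\Delta_k^2+\frac12\sum_{t=1}^k\eta_{\pi_t}^2 .$$

Also,

$$\eta_0(\alpha_0-\alpha_0')=\eta_0^2-\eta_0\Delta_k\ge\tfrac12\eta_0^2-\tfrac12\Delta_k^2 .$$

Adding the two inequalities proves the lemma. □

For $a\in\mathbb R^m_+$ and $n\ge m$, let $X_a\subset\mathbb R^n_+$ consist of all vectors obtained by padding $a$ with zeros and permuting the entries.

**Theorem 4.2.** *Let $k\ge1$, $L>0$, $0\ne a\in\mathbb R^m_+$, $n\ge2(m+k)$ and $\Omega=\mathbb R^n_+$. For every deterministic method that uses fewer than $k$ evaluations, there is a monotone $L$-Lipschitz mapping $F$ with a zero in $X_a$ for which the output $\hat x$ satisfies*

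$$\|F(\hat x)\|\ge\frac L{30}K_k(a).$$

*Proof.* Let $\ell=\lceil m/k\rceil$. Sort $a$ in nonincreasing order, pad it with zeros to length $k\ell$, and write it row by row into an $\ell\times k$ matrix. Let $c_1,\dots,c_k\in\mathbb R^\ell_+$ be the columns of this matrix, and put

$$\bar a=\frac1k\sum_{i=1}^kc_i,\qquad\nu=\|\bar a\|>0,\qquad q=\bar a/\nu .$$

The first row has $\ell_1$-norm $k\bar a_1\le k\nu$. Every entry of row $i+1$ is at most $\bar a_i$, so the remaining rows together have squared Euclidean norm at most $k\nu^2$. Therefore

$$K_k(a)\le2\nu .\tag{4.2}$$

*The instances.* Since $n\ge2k\ell+1$, we can divide the first $2k\ell$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(2k)}\in\mathbb R^\ell$, leaving $x_n$ unused. Define $Q:\mathbb R^n\to\mathbb R^{2k+1}$ by

$$(Qx)_0=x_n,\qquad (Qx)_l=q^Tx^{(l)}\quad(1\le l\le2k).$$

The rows of $Q$ are orthonormal and nonnegative. Define an affine mapping $E$ by

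$$E_0(\alpha)=0,\qquad E_l(\alpha)=\frac1{2k}\Big(\sum_{i=1}^{2k}\alpha_i-k\nu\Big)\quad(1\le l\le2k).$$

Its linear part is an orthogonal projector, so $E$ is monotone and $1$-Lipschitz. By Lemma 4.1, for every choice of $\pi$ the mapping

$$F(x)=\frac L3\,Q^T(T+E)(Qx)$$

is monotone and $L$-Lipschitz.

Place $c_1,\dots,c_k$ in the $k$ blocks whose indices are not among $\pi_1,\dots,\pi_k$, and set all other coordinates to zero. This gives a point $x^*\in X_a$. We have $T(Qx^*)=0$ by (4.1), and $E(Qx^*)=0$ because $\sum_iq^Tc_i=k\nu$. Hence $F(x^*)=0$.

*The choice of $\pi$.* By adding unused evaluations, we may assume that the method evaluates $F$ at $u_1,\dots,u_{k-1}$ and outputs $u_k=\hat x$. When $u_t$ is presented, choose $\pi_t$ to maximize $(Qu_t)_l$ over $l\in\{1,\dots,2k\}\setminus\{\pi_1,\dots,\pi_{t-1}\}$. Whatever the later choices are,

$$M_i(Qu_t)=\max\{0,(Qu_t)_1,\dots,(Qu_t)_{2k}\}\qquad(t\le i\le k).\tag{4.3}$$

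Thus $T_{\pi_i}(Qu_t)=0$ for $i>t$, and $F(u_t)$ is determined by $\pi_1,\dots,\pi_t$. All answers are therefore values of the single mapping $F$ obtained at the end.

*The residual.* Let $\alpha=Q\hat x$, $M=M_k(\alpha)$ and $v=(T+E)(\alpha)$. Since $\hat x\in\Omega$, we have $\alpha_0\ge0$, and so $\|v\|\ge v_0\ge M$. By (4.3), $\alpha_l\le M$ for $1\le l\le 2k$. Hence

$$-\sqrt{2k}\,\|v\|\le\sum_{l=1}^{2k}v_l=M+\sum_{l=1}^{2k}\alpha_l-k\nu\le(2k+1)\|v\|-k\nu .$$

It follows that $\|v\|\ge\nu/5$. Since $Q^T$ preserves norms, $\|F(\hat x)\|\ge L\nu/15$, and (4.2) completes the proof. □

For $X\subset\Omega=\mathbb R^n_+$, define the minimax residual

$$\mathcal E_N(X)=\inf\ \sup\ \|F(\hat x)\| .$$

The infimum is over deterministic methods using at most $N$ evaluations. The supremum is over monotone $L$-Lipschitz mappings with a zero in $X$. We write $\asymp$ for equality up to absolute constant factors.

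**Corollary 4.3.** *Let $N\ge2$.*

*(i) If $0\neq a\in\mathbb R^m_+$ and $n\ge2(m+N+1)$, then $\mathcal E_N(X_a)\asymp L\,K_N(a)$.*

*(ii) If $n\ge4N+2$, $s\geq1$, and $X$ is the set of $s$-sparse $x\ge0$ with $\|x\|\le R$, then*

$$\mathcal E_N(X)\asymp LR\min\Big\{\frac1{\sqrt N},\frac{\sqrt s}N\Big\}.$$

*(iii) If $n\ge4N+2$, $0<p\le2$ and $X=\{x\ge0:\|x\|_p\le R\}$, then*

$$\mathcal E_N(X)\asymp LR\,N^{-1/\max\{1,p\}}.$$

*In all three cases, SCEM with the parameters of Remark 3.9 attains these orders without knowing $X$.*

*Proof.* The functional $K_k$ is unchanged by permutations and by padding with zeros. It satisfies $K_{k'}\le K_k\le(k'/k)K_{k'}$ for $k\le k'$. So (i) follows from Theorem 3.7 with $k=\lfloor N/2\rfloor$ and Theorem 4.2 with $k=N+1$.

The upper bounds in (ii) and (iii) follow from Corollary 3.8, using $\|x\|_1\le\|x\|_p$ when $p<1$.

For the lower bounds, let $a\in\mathbb R^m_+$ with $m\le N$. Any decomposition $a=u+v$ in $\mathbb R^m$ satisfies $\|a\|_1\le\|u\|_1+\sqrt N\|v\|$. Hence

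$$K_N(a)=\|a\|_1/N.\tag{4.4}$$

Now apply (i) to the following signals, each of which has $X_a\subset X$.

- For (ii), take $m=\min\{s,N\}$ entries equal to $R/\sqrt m$.
- For (iii) with $p\ge1$, take $N$ entries equal to $RN^{-1/p}$.
- For (iii) with $p<1$, take the single entry $R$. □

In particular, knowing that the solution has just one nonzero entry gives no better order than knowing its $\ell_1$-norm.

We finish by comparing SCEM with SCPM. Call a method *orthogonally invariant* if, for each orthogonal matrix $U$, its run on $(UFU^T,U\Omega)$ is the image under $U$ of its run on $(F,\Omega)$. SCPM has this property, because it uses only linear combinations, inner products and Euclidean projections.

**Corollary 4.4.** *Let $L,R>0$, $k\ge1$ and $n\ge4k$. For every deterministic orthogonally invariant method that uses fewer than $k$ evaluations, there are a closed convex cone $\Omega\subset\mathbb R^n$ and a monotone $L$-Lipschitz mapping $F$ such that $Re_1$ solves (1.2) and*

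$$\|F(\hat x)\|\ge\frac{LR}{30\sqrt k}.$$

*Proof.* Apply Theorem 4.2 to the signal with $k$ entries equal to $R/\sqrt k$. By (4.4), $K_k(a)=R/\sqrt k$. The resulting zero $x^*$ has norm $R$. Choose an orthogonal $U$ with $Ux^*=Re_1$, and pass to $(UFU^T,U\mathbb R^n_+)$. By invariance, the residual of the output is unchanged. □

On the same problems, SCEM with the parameters of Remark 3.9 has residual $O(LR/k)$ by Corollary 3.8.

## 5. Conclusion

With an inscribed ellipsoid step in place of the hyperplane projection, the spectral conjugate gradient method solves Lipschitz monotone equations at the rate $K_k(x^*-x_0)$. For deterministic methods in high dimension and general convex constraints, this rate is optimal for each signal.

The results concern evaluations of $F$, and we report no numerical experiments. We do not claim an advantage in running time, nor over methods that exploit $\Omega=\mathbb R^n$ or the explicit structure of (1.1). We leave open whether Step 4 can be replaced by a cheap update, and whether Theorem 4.2 holds for randomized methods.
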